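# Which DeepDive Programs Can Be Sampled? A Trichotomy for Weighted Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepDive program is a fixed set of weighted conjunctive rules that turns a database into a distribution over possible worlds. Shin et al. exhibited programs on which Gibbs sampling converges quickly, and noted that they had no dichotomy theorem. We prove one, in the worst case over databases and bounded factor weights. Under each of the Linear, Ratio and Logical semantics, every program has either polynomial or exponential mixing time. For the Logical semantics we also classify inference by arbitrary algorithms: every program either has a polynomial-time sampler and approximation scheme, or is #BIS-hard to approximate. This gives three classes, and on the middle one a new sampler runs in polynomial time although Gibbs sampling is exponentially slow. The classes are decidable, and programs may use self-joins, recursion and relations of any arity.

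## 1 Introduction

In DeepDive [1], the developer of a knowledge base construction (KBC) system writes weighted rules. The system grounds them into a factor graph and estimates marginals by Gibbs sampling. The rules never mention an algorithm, so the developer needs some way to tell whether a new rule has made inference infeasible.

For exact query evaluation on independent tuples, the dichotomy of Dalvi and Suciu [3] answers this kind of question. Shin et al. [1, Appendix A.1] gave sufficient conditions for fast sampling and pointed out that a corresponding dichotomy was missing. This paper supplies it.

**Gibbs Sampling.** We define two decidable properties of a program, *anchored* and *safe*. Gibbs sampling mixes in polynomial time for all bounded weights exactly when both hold. Otherwise it takes exponential time on some databases with bounded weights (Theorem 3.1).

**Arbitrary Algorithms.** Slow mixing may be the fault of the sampler or of the program. Under the Logical semantics, safety tells the two apart. Every safe program has a polynomial-time sampler, and approximate inference for every unsafe program is #BIS-hard (Theorem 3.2).

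**Technical Highlights.** Bounded weights can still impose hard constraints, because unboundedly many factors may test the same subquery. We describe the constraints that a database can impose by finitely many *rigid types*. The algorithm covers the distribution by polynomially many product distributions built from rigid types. When one of these products fails to decompose, the hardness proofs turn the failure into a long gadget that transmits correlation.

**Outline.** Section 2 defines the model and the two properties. Section 3 states the results and applies them to examples. Appendices A and B prove the upper and lower bounds.

### Related Work

**Gibbs Sampling on Templates.** The closest work is by De Sa, Zhang, Olukotun and Ré [2]. They prove polynomial mixing for factor graphs of bounded hierarchy width and deduce it for hierarchical templates. The proof of our Theorem 3.1(a) is their induction, carried out with entropy. Their condition is a sufficient one. The converse, and the classification of inference, are new to our knowledge.

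**Dichotomies for Exact Inference.** The dichotomies in [3, 4, 5] concern exact probabilities. Our boundary is different: exact inference is #P-hard for some safe programs. We borrow from [3, 4] the use of path gadgets and the link between vanishing determinants and factorization; see [4, Lemma 1.2]. Our sampler extends the covering method of Karp and Luby [6].

**Approximate Counting.** #BIS is the problem of counting independent sets in a bipartite graph [7]. It is the usual benchmark in approximation classifications such as [8]. Whether it has a polynomial-time approximation scheme is open; see [9] for a recent subexponential algorithm. In [8] the input places constraints of bounded arity freely. Here a factor may have unbounded arity, and the rules dictate which factors overlap.

## 2 Programs and Their Structure

### 2.1 Semantics of a Program

A *tuple* is a relation symbol applied to elements of an infinite domain. A *world* is a finite set of tuples. A *rule* has a head atom and a body, which is a set of atoms; there are no constants or negations. Its *key variables* are those that occur in the head or as arguments of the weight. Every key variable occurs in the body.

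A *program* is a finite set of rules together with one semantics $g$:

| Semantics | Linear | Ratio | Logical |
|---|---|---|---|
| $g(k)$ | $k$ | $\log(1+k)$ | $\mathbf 1[k>0]$ |

Let $r$ be the maximum of the arities, the numbers of variables and the numbers of body atoms in the rules. Implied constants depend on the program.

A *factor* $f$ is a rule with elements assigned to its key variables. We write $K(f)$ for the set of these elements. A *grounding* of $f$ in $I$ extends the assignment so that the body maps into $I$. Let $\mathsf n(f,I)$ be the number of groundings. We say that $f$ *fires* if this number is positive. Put
$$\phi_f(I)=\pm\, g(\mathsf n(f,I)),$$
with sign $+$ exactly when the head of $f$ is in $I$.

Under the Logical semantics we replace each body by its core [10], which leaves $\phi_f$ unchanged. Every homomorphism from the body to itself that fixes the key variables is then a bijection.

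An *instance* has $n$ elements. Each tuple over them is true evidence, false evidence, or a *query tuple* with a prior weight $c_t$. Each factor has a weight $w_f$. Worlds that agree with the evidence have probability
$$\pi(I)=Z^{-1}\exp\Big(\sum_{\text{query }t\in I}c_t+\sum_f w_f\,\phi_f(I)\Big).$$
We call the exponent the *energy*. Let $N$ be the number of query tuples, $W=\max|w_f|$ and $L=\max|c_t|$. Weights are rational, $L$ counts toward the input size, and exponentials are evaluated to polynomially many bits. In our constructions, unmentioned tuples are false and unmentioned weights are zero.

The Gibbs sampler resamples one uniformly chosen query tuple per step. Its mixing time $t_{\rm mix}$ is the time needed to come within total variation distance $1/4$ of $\pi$ from the worst start.

An *FPRAS* is a randomized algorithm that approximates $Z$ within a factor $1\pm\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. An approximate sampler gives additive estimates of marginals. Such estimates give an FPRAS, by fixing tuples one at a time to their likelier values [11]. Hardness of $Z$ therefore applies to all three tasks.

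### 2.2 Anchored and Balanced Programs

Join two body atoms if they share a non-key variable. The resulting connected sets are the *components* of the body.

**Definition 2.1.** A program is *balanced* if, within each component, all atoms contain the same key variables. It is *anchored* if every atom of every rule, including the head, contains all key variables of that rule. Under the Linear semantics, anchored also requires that every variable be a key variable.

Anchored programs are balanced. A Linear program without non-key variables is also a Logical program, and we treat it as one.

**Example 2.2.** In these programs the key variables are the head variables.

- (E1) $\mathsf{Married}(x,y)\leftarrow \mathsf{Says}(x,y,s)$ and $\mathsf{Married}(x,y)\leftarrow \mathsf{Married}(y,x)$.
- (E2) $\mathsf{Married}(x,y)\leftarrow \mathsf{Person}(x),\mathsf{Says}(x,y,s)$.
- (E3) $\mathsf{HasWife}(x)\leftarrow \mathsf{Married}(x,y)$ and $\mathsf{HasHusband}(y)\leftarrow \mathsf{Married}(x,y)$.
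- (E4) $q(z)\leftarrow G(z),R(x),S(x,y),T(y)$.
- (E5) $q(z)\leftarrow G(z),R(x),S(x,y),S(x',y'),T(y')$.

All five are balanced, and only E1 and E3 are anchored. In E4 every factor tests the same Boolean query on $R,S,T$. Many factors with small penalties can therefore forbid that query.

### 2.3 Safe Programs

Fix a finite set $A$ of elements. A tuple is *inner* if all its elements lie in $A$, and *outer* otherwise.

**Types.** Write $I\preceq_A J$ if every set of at most $r$ tuples of $I$ has a homomorphism to $J$ that fixes $A$. It suffices to test *pieces*: single inner tuples, and sets of at most $r$ outer tuples connected through elements outside $A$.

The equivalence classes of this preorder are the *types over $A$*. There are finitely many, and every world has a subset of bounded size with the same type. Let $I\oplus J$ be the union of $I$ with a copy of $J$ whose elements outside $A$ are fresh. Its type is the least upper bound of the two types.

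**Guards.** Suppose the program is balanced and $K(f)\not\subseteq A$. The *switch* of $f$ is the conjunction of the components whose key elements all lie in $A$. The other components form its *local part*. The factor fires exactly when both hold. We will use two facts throughout:

> (∗) The truth of the switch depends only on the type of the world. Every tuple matched by the local part contains an element of $K(f)\setminus A$.

We call $f$ a *guard* of a type $\theta$ if its switch is false in $\theta$ and its local part, with non-key variables read as fresh elements, is $\preceq_A\theta$. Up to renaming there are finitely many guards. Fix a world $J_\theta$ of type $\theta$ that contains a copy of the local part of each one.

A type $\theta$ is *rigid* if every strictly larger type with the same inner tuples satisfies the switch of some guard of $\theta$. For rigid $\theta$, call a finite set $X$ of outer tuples *good* if $X\preceq_A\theta$, and *bad* otherwise. Thus $X$ is good exactly when none of the guards placed in $J_\theta$ fires in $X\oplus J_\theta$.

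**Classes.** The *scope* of $f$ consists of the outer tuples $t$ such that
$$\phi_f(X\oplus J_\theta)\ne\phi_f((X-t)\oplus J_\theta)\quad\text{for some good }X.$$
Form a hypergraph on all outer tuples. Its edges are the minimal bad sets and the scopes of the factors with $K(f)\not\subseteq A$. Call its connected components *classes*. A *root* of a class is an element outside $A$ that occurs in all its tuples.

**Definition 2.3.** A Logical or anchored program is *safe* if it is balanced and, for every $A$ with $|A|<r$ and every rigid type over $A$, every class has a root.

The definition is simpler for an anchored program. Switches are empty, so there are no guards and every set is good. The hypergraph consists only of scopes and does not depend on $\theta$.

### 2.4 Discussion of Modeling Choices

As in [1, Appendix A.1], any tuple may be uncertain or evidence. We take the worst case over one weight per factor, as arises when a user-defined function of the key selects the weight. Our upper bounds thus hold under any weight tying. Our lower bounds use the freedom to choose weights.

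That freedom is often unnecessary. Consider a Logical program in which each head contains all key variables and each head relation occurs nowhere else. Give all factors the same weight $W+1$. Summing out a head of prior probability $p$ leaves the effective weight
$$\log\big(pe^{W+1}+(1-p)e^{-W-1}\big),$$
which covers $[-W,W]$. The bottlenecks in Appendix B do not depend on such heads. For these programs both classifications therefore hold with one shared weight.

## 3 Classification Results

### 3.1 Convergence of Gibbs Sampling

**Theorem 3.1.** Fix a program under any of the three semantics.

(a) If it is anchored and safe, then $t_{\rm mix}\le CN\log(n+L+2)$ on every instance. Here $C=e^{O(1+W)}$ for Logical and Linear, and $C=(n+1)^{O(1+W)}$ for Ratio.

(b) Otherwise there are a constant $W$ and arbitrarily large instances with $N=O(n)$ and $t_{\rm mix}\ge 2^{\Omega(n)}$. They have $L=O(1)$ for Logical, $L=O(\log n)$ for Ratio, and $L=n^{O(1)}$ for Linear.

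### 3.2 Complexity of Inference

**Theorem 3.2.** Fix a program that is Logical or anchored.

(a) If it is safe, then for every fixed $W$ there is an FPRAS for $Z$. There is also a sampler with total variation error $\varepsilon$ that runs in time polynomial in the input size and $1/\varepsilon$. For Logical programs both running times are polynomial in $e^W$ as well.

(b) If it is unsafe, then approximating $Z$ is #BIS-hard for some fixed $W$. It is NP-hard if the program is anchored or unbalanced.

**Proposition 3.3.** Safety is decidable.

### 3.3 Choosing Between Algorithms

Logical programs fall into three classes.

| Class | Gibbs sampling | Approximate inference | Examples |
|---|---|---|---|
| Safe and anchored | polynomial | polynomial | E1 |
| Safe, not anchored | exponential | polynomial | E2, E5 |
| Unsafe | exponential | #BIS-hard | E3, E4 |

In E1 and E2, a key element outside $A$ serves as a root. Note that E2 is hierarchical in the sense of [1], since one head variable occurs in all body atoms. That condition alone therefore does not ensure fast mixing.

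In E3 the scopes contain the rows and columns of $\mathsf{Married}$. They form a class with no root, so inference is NP-hard.

In E4, take $A=\emptyset$ and a maximal type in which the Boolean query fails. The sets $\{R(a),S(a,b),T(b)\}$ are minimal bad sets, so E4 is unsafe. Its partition function is a positive combination of the probabilities that this query holds and fails. The first has an FPRAS [6], and the second reduces to #BIS [12]. Hence Theorem 3.2(b) cannot give NP-hardness in general unless #BIS is NP-hard to approximate.

In E5, a rigid type forbids $R(x),S(x,y)$, or forbids $S(x,y),T(y)$, or forbids nothing. Each choice gives rooted classes. So E5 is safe, although exact inference for it is #P-hard [3].

The hardness also limits incremental inference. Every instance is reached from the empty one by polynomially many updates. Unless #BIS has an FPRAS, no materialization scheme can maintain the marginals of an unsafe program, to inverse-polynomial accuracy, in polynomial time per update.

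## 4 Conclusion

The rules of a program determine, decidably, whether Gibbs sampling is efficient for all bounded weights. Under the Logical semantics they also separate efficient inference from #BIS-hardness. We have not classified inference by arbitrary algorithms for non-anchored Ratio programs, or for Linear programs with non-key variables. Programs that mix semantics or prescribe an arbitrary weight tying also remain open.

## Appendix A. Proofs of Upper Bounds

### A.1 Types

**Proof of Proposition 3.3.** Only the size of $A$ matters. Types have representatives of computably bounded size, so types, guards and rigid types can be listed. A minimal bad set is a piece. Membership in a scope is witnessed by one grounding and possibly the head. Adjacency of two tuples is therefore decidable.

By symmetry, adjacency depends only on the relation symbols and the pattern of equalities among the elements and $A$. There are finitely many patterns, so we can compose the relation with itself until it stabilizes. The result shows whether each class has a root. ∎

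**Lemma A.1 (Closure).** Let the program be Logical and balanced. Every type $\lambda$ has a rigid type $\bar\lambda\succeq\lambda$, with the same inner tuples, in which the switches of all guards of $\lambda$ are false. If $I$ has type $\lambda$ and $K(f)\not\subseteq A$, then $\phi_f(I\oplus J_{\bar\lambda})=\phi_f(I)$.

*Proof.* Take a maximal type above $\lambda$ with the same inner tuples in which those switches are false. Guards of $\lambda$ are guards of this type, so it is rigid.

Adding $J_{\bar\lambda}$ changes neither the head of $f$ nor, by (∗), its local part. If the local part holds in $I$ and the switch fails, then $f$ guards $\lambda$, and the switch stays false. ∎

### A.2 Gibbs Sampling

A distribution satisfies $\mathrm{AT}(C)$ if $\mathrm{Ent}(h)\le C\sum_t\mathbb E[\mathrm{Ent}_t(h)]$ for all $h\ge0$, where $\mathrm{Ent}_t$ conditions on all coordinates except $t$. We use three standard facts; see [13].

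- A single coordinate satisfies $\mathrm{AT}(1)$, and products preserve $\mathrm{AT}(C)$.
- Adding a term bounded by $b$ to the energy multiplies $C$ by at most $e^{O(b)}$. This is the Holley–Stroock argument.
- Under $\mathrm{AT}(C)$, a Gibbs step contracts relative entropy by $1-1/(CN)$. Hence $t_{\rm mix}=O(CN\log(2+\log(1/\pi_{\min})))$.

**Theorem A.2 (UB for Gibbs Sampling).** Theorem 3.1(a) holds.

*Proof.* Say that an instance has *level $A$* if every query tuple contains all elements of $A$. We show by downward induction on $|A|\le r$ that it satisfies $\mathrm{AT}(C)$ with $C=\exp O(Wg(n^r))$.

Delete the $O(1)$ factors with $K(f)\subseteq A$. This changes the energy by $O(Wg(n^r))$. Since the program is anchored, no remaining factor depends on an inner tuple. If $|A|=r$, all query tuples are inner, so they are now independent.

If $|A|<r$, the distribution is a product over the inner tuples and the classes. A class with root $b$ gives an instance of level $A\cup\{b\}$. This completes the induction.

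Finally, take $A=\emptyset$ and use $\log(1/\pi_{\min})\le (n+1)^{O(1)}(1+L+W)$. ∎

### A.3 A Sampler for Safe Programs

**Theorem A.3 (UB for Inference).** Theorem 3.2(a) holds.

*Proof.* For anchored programs this follows from Theorem A.2. Let the program be Logical and safe.

We allow each factor to contribute $\psi_f(\phi_f(I))$, where $\psi_f(0)=1$. A factor is either *soft*, with values in $[e^{-W},e^W]$, or *hard*, with $\psi_f(\pm1)=0$. At level $A$ we require each hard factor to have a key element that is neither in $A$ nor in any query tuple. Such an instance has total weight zero exactly when a hard factor fires on the true evidence alone.

We count and sample by downward induction on $|A|$. If $|A|=r$ there are $O(1)$ query tuples, and we enumerate. Otherwise delete the $O(1)$ factors with $K(f)\subseteq A$, all of which are soft. The remaining weight is
$$F(I)=p(I)\prod_f\psi_f(\phi_f(I)),$$
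where $p$ is the product of the priors. It is within a factor $e^{O(W)}$ of the true weight.

*Covering.* A *seed* is a set $S$ of query tuples and true evidence, of size at most a fixed constant. We choose the constant so that every world contains a seed of its own type. For a seed of type $\lambda$, put $\theta=\bar\lambda$. Let $\psi'_f=\psi_f$ if the switch of $f$ holds in $\lambda$, and $\psi'_f=\min(\psi_f,1)$ otherwise. Define
$$G_S(I)=\mathbf 1[S\subseteq I\preceq_A\theta]\;p(I)\prod_f\psi'_f\big(\phi_f(I\oplus J_\theta)\big).$$

We claim that $G_S\le F$. When the indicator is 1, the world $I$ has the inner tuples of $\theta$, so adding $J_\theta$ changes no head and no local part. If the switch of $f$ holds in $\lambda$, then $\phi_f(I)=\phi_f(I\oplus J_\theta)$. Otherwise $\phi_f(I)$ is either $0$ or $\phi_f(I\oplus J_\theta)$, and the minimum is a lower bound in both cases.

If $S\subseteq I$ has the type of $I$, then $G_S(I)=F(I)$. Indeed, Lemma A.1 preserves every $\phi_f$, and the factors with false switches have value $0$. So $G=\sum_SG_S$ satisfies
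$$F\le G\le (n+1)^{O(1)}F.$$

*Decomposing.* Fix $S$. The indicator determines the inner tuples and makes $S$ evidence; we discard $S$ if this contradicts the evidence. Consider the classes for $(A,\theta)$.

Every minimal bad set lies in one class, so a set is good exactly when its part in each class is good. On good sets, $\phi_f(X\oplus J_\theta)$ depends only on the part of $X$ in the scope of $f$, and it is $0$ when that part is empty. Thus, up to a known constant, $G_S$ is a product over the classes.

The term for one class is again an instance. It has the tuples of that class, a fresh copy of $J_\theta$ as evidence, the functions $\psi'_f$, and the guards in $J_\theta$ as new hard factors. By rigidity, these guards enforce goodness.

If the class has no query tuple, its term is an explicit constant. Otherwise let $b$ be its root. The instance has level $A\cup\{b\}$, and the requirement on hard factors still holds. By induction we can count and sample each term, hence each $G_S$, and hence $G$.

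*Correcting.* The ratio of the true weight to $G$ is computable and lies between $e^{-O(W)}(n+1)^{-O(1)}$ and $e^{O(W)}$. Rejection sampling gives a sampler, and averaging the ratio estimates $Z$. Each level makes polynomially many calls with inverse-polynomial error. There are at most $r$ levels. ∎

## Appendix B. Proofs of Lower Bounds

We use two known results.

**Bottlenecks** [14, Chapter 7]. Suppose the worlds are partitioned into $\Omega_0,\mathcal B,\Omega_1$, and no single flip leads from $\Omega_0$ to $\Omega_1$. Then
$$t_{\rm mix}\ge \frac{\min_i\pi(\Omega_i)}{4\pi(\mathcal B)}.\tag{1}$$

**Cuts** [15]. For some $\delta>0$, it is NP-hard to estimate the maximum cut of a cubic graph $(V,E)$ within $\delta|V|$. As in [16], we transfer this to partition functions by amplifying edges. NP-hardness implies #BIS-hardness [7].

### B.1 Programs That Are Not Anchored

**Theorem B.1 (LB for Non-Anchored Programs).** Theorem 3.1(b) holds for every program that is not anchored.

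*Proof.* Take an offending rule. Regard its variables as distinct elements and its body as a world $J$. Let $M$ be large and even, and let $w$ be a large constant.

*Linear, with a non-key variable $z$.* Replace $z$ by $M$ copies, duplicating the tuples that contain it. The query tuples are the head $t$ and the copies $u_i$ of one tuple containing $z$. Give the factor weight $w$ and each $u_i$ prior $-w/2$. Let $m$ count the true $u_i$.

When $m$ increases by one, the energy rises by at least $w/2$ if $t=1$, and falls by at least $w/2$ if $t=0$. Choose $c_t$ so that $(t,m)=(0,0)$ and $(1,M)$ have equal energy. Worlds with $m=M/2$ then lie at least $wM/4$ lower. There are only $2^{M+1}$ worlds, so (1) applies.

*Logical and Ratio.* If some body atom omits a key variable, call them $t$ and $a$. Otherwise let $t$ be the head, let $a$ be a key variable it omits, and add $t$ to $J$. Let $J^a$ be the set of tuples of $J$ containing $a$.

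Replace $a$ by copies $a_i$, each holding its own copy of a subset of $J^a$. The other tuples are shared. A copy is *full* if it holds all of $J^a$. Let $f_i$ be the factor with $a_i$ in place of $a$. A grounding of $f_i$ *strays* if it uses some $a_j$ with $j\ne i$.

*Case 1: no grounding strays, even when all copies are full.* This covers every Logical program. If every body atom contains $a$, then straying is impossible because no tuple contains two copies. Otherwise, identifying the copies turns a grounding into an endomorphism of the core. This is a bijection, so only $a$ maps to a copy of $a$.

Now $\phi_{f_i}$ is a function of $t$ and of the subset held by copy $i$. It depends on $t$ when the copy is full, and is zero when the copy is empty. So there are $X$ and $u\in J^a\setminus X$ for which, with $X$ as evidence, the coefficient of $tu$ in $\phi_{f_i}$ is nonzero.

Take $M$ such copies, with query tuples $t,u_1,\dots,u_M$. Constant weights and priors, together with a prior of size $O(M)$ on $t$, make the energy
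$$w(t-\tfrac12)(m-\tfrac M2)+\text{const}.$$
The prior on $t$ can instead be supplied by $M$ further full copies with constant weights. Apply (1) at $m=M/2$.

*Case 2: some grounding strays.* The semantics is Ratio. Choose $X$ and $u$ so that, when the other copies are full, a copy holding $X+u$ has a straying grounding and a copy holding $X$ has none. Let $k\ge1$ be the largest number of other copies that such a grounding uses. Let $v\in J^a$ be a tuple that one of these largest groundings uses in another copy.

Take three groups of $M$ copies:

1. copies with evidence $X$ and query tuple $u$;
2. copies with evidence $J^a-v$ and query tuple $v$;
3. full copies.

Only the factors of the first group get a weight. Let $\mu$ and $\nu$ be the fractions of true query tuples in the first two groups.

If $u_i$ is false, $f_i$ has a constant number of groundings. If it is true, the number is $M^k(p(\mu,\nu)+O(1/M))$. Here $p$ is a positive combination of products of $k$ terms. Each term is the number of copies holding a prescribed subset of $J^a$, divided by $M$. So $p$ is a polynomial with nonnegative coefficients, $p(0,0)>0$, and $\partial p/\partial\nu>0$.

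With weight $\pm w$ and priors of size $O(\log M)$, the energy is, up to a constant,
$$wM\big(\mu\log p(\mu,\nu)-\alpha\mu-\beta\nu+o(1)\big),$$
where $\alpha,\beta$ are ours to choose. Take $\log p(0,0)<\alpha<\log p(1,1)$ and a small $\beta>0$. Both partial derivatives are then negative at $(0,0)$ and positive at $(1,1)$.

For a small constant $\delta'>0$, worlds at Hamming distance $\lfloor\delta' M\rfloor$ from the corner of lower energy lie $\Omega(wM)$ below both corners. There are $4^M$ worlds, so (1) applies for large $w$. ∎

### B.2 Programs That Are Not Balanced

**Theorem B.2 (LB for Unbalanced Programs).** For an unbalanced Logical program, approximating $Z$ is NP-hard for some fixed $W$.

*Proof.* Some component $C$ has an atom containing a key variable $a$ and an atom $t$ omitting it. Both contain non-key variables.

Take a cubic graph. For each edge $e$ and endpoint $i$, include a copy of the body with $a$ renamed $a_e$ and each non-key variable $z$ renamed $z_i$. The copy $t_i$ of $t$ depends only on $i$. The $t_i$ are the query tuples, and the other copied tuples are true.

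Consider a grounding of the factor with key element $a_e$. Erasing subscripts gives an automorphism of the core. After composing with its inverse, we may assume it is the identity. Since $C$ is connected, all its non-key variables get the same subscript $i$. The atom containing $a$ forces $i\in e$.

So the factor for $e=ij$ fires exactly when $t_i\vee t_j$ holds. Its head is evidence. Since $2(t_i\vee t_j)-t_i-t_j=\mathbf 1[t_i\ne t_j]$, we can make the energy $w$ times the cut size. Then $\log Z=w\cdot\mathrm{maxcut}+O(|V|)$, and a large constant $w$ suffices. ∎

### B.3 Wires

From now on the program is balanced and unsafe, and is either Logical or an anchored Ratio program. Fix $A$, a rigid type $\theta$, and a class with no root.

Every world below contains one copy $J$ of $J_\theta$ as evidence, and no other tuple inside $A$. Call the world *good* if its type over $A$ is $\theta$.

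It suffices to prove hardness for the total weight of the good worlds. For anchored programs all worlds are good. In the Logical case, add polynomially many more copies of $J$, and make each of their guards cost one unit of energy when it fires. The copies change no other factor. Every bad world fires a guard in each copy, so bad worlds become negligible.

**A long connected gadget.** Let $t$ be a tuple of the rootless class, with $k$ elements outside $A$. For each such element $b$, some tuple $s$ of the class omits $b$. Swapping $b$ with a fresh element fixes $s$, and hence preserves the class. By repeated replacements, the class contains every copy of $t$ under permutations fixing $A$.

Use the integers as fresh elements. Any two copies of $t$ on $\{0,\dots,k\}$ are joined by a path in the hypergraph. These finitely many paths, with the keys and good sets witnessing their edges, can be placed on $A\cup\{0,\dots,\ell\}$ for some $\ell>k$. Translating them connects all copies of $t$ that lie on $k+1$ consecutive integers.

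Put $h=2r\ell$. Consider tuples and factors whose elements outside $A$ form a nonempty set of integers. Call one

- *left* if these integers are all at most $-h$;
- *right* if they are all at least $h$;
- *middle* if they have diameter at most $\ell$ and one lies in $(-h,h)$.

The tuples of these three kinds form the *model*. The finitely many middle tuples form the *wire*. Its *left end* is $\{-h-\ell,\dots,-h\}$, and its *right end* is the mirror image.

Restrict bad sets, and the sets $X$ in the definition of scope, to the model. In the hypergraph of minimal bad sets and scopes of middle factors, let $U$ be the component containing the copies of $t$ near $0$. These copies include a mirror pair, so $U$ is symmetric under reflection. There are two cases.

- **Insulated:** $U$ has only middle tuples. The translated paths continue out of the wire, so the scope of some left or right factor meets $U$. By symmetry, this holds for a left factor $f$ and its mirror image $f'$.
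- **Coupled:** $U$ contains a left tuple and a right tuple.

Anchored programs are insulated, since they have no bad sets and their middle factors depend only on middle tuples.

**Gluing.** Take a bipartite multigraph. Each left vertex gets its own copy of the left end and a *vertex part*, a set of left tuples on that end, $A$, and private elements. Right vertices are treated symmetrically. Each edge gets a copy of the wire between its two ends. Write $B_v$ for $A$ together with the end at $v$. A type over $B_v$ is *good* if its worlds have type $\theta$ over $A$.

A piece over $A$ is too short to touch two ends. If it meets a given wire, it can therefore be renamed into the model while fixing that wire.

**Lemma B.3 (Gluing).** Let the program be Logical. In a glued world, let $\lambda_v$ be the least upper bound of the types over $B_v$ of $J$, the vertex part at $v$, and the incident wires.

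(a) The world is good if and only if every $\lambda_v$ is good. In that case $\lambda_v$ is its type over $B_v$.

(b) The closure of a good type is good.

(c) In a good world, the value of a middle factor depends only on the content of its wire and the types at the two ends. Replacing these types by their closures leaves the value unchanged.

*Proof.* (a) Each piece over $A$ lies in the parts around one vertex $v$ and touches no other end. So it is $\preceq\lambda_v$, and goodness of all $\lambda_v$ implies goodness of the world. The converse holds because $\lambda_v$ is below the type of the world.

Now let the world be good. A piece over $B_v$ that touches the end at $v$ lies in a single part. Every other piece maps into $J$. So the type is $\lambda_v$.

(b) The guards in $J$ have keys disjoint from the end. Their switches over $B_v$ are thus their switches over $A$, and they guard every good type. These switches stay false in the closure. Since $\theta$ is rigid, the closure is good.

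(c) The key of a middle factor avoids one end. Let $v$ be the other. Over $B_v$, the local part matches only tuples of the wire, and the switch is determined by $\lambda_v$. The head is in the wire or inside $B_v$. Now apply Lemma A.1. ∎

The next lemma converts connectivity into correlation. Part (a) is the argument of [3, 4]. For a partition $V=V_1\sqcup V_2$, write $Y_i=Y\cap V_i$. Also write $c(Y)=\sum_{t\in Y}c_t$.

**Lemma B.4 (Splitting).** Let $F_{ij}$ be real functions on the subsets of a finite set $V$. Suppose the matrix $\big(\sum_Ye^{c(Y)}F_{ij}(Y)\big)_{ij}$ has rank at most one for all $c$.

(a) For some partition of $V$, we have $F_{ij}(Y)=\alpha_i(Y_1)\beta_j(Y_2)$.

(b) Suppose also that $F_{ij}(Y)=\mathbf 1[Y\in\Omega_{ij}]\exp\sum_fw_f\phi_f^{ij}(Y)$, where:

- each $\Omega_{ij}$ is nonempty and closed under subsets;
- the $w_f$ are linearly independent over $\mathbb Q$;
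- each $\phi_f^{ij}$ takes values in $\{0,\pm1\}$, vanishes at $\emptyset$, and has absolute value nondecreasing in $Y$.

Then, on these supports, each $\phi_f^{ij}(Y)$ is a function of $(i,Y_1)$ alone or of $(j,Y_2)$ alone.

*Proof.* (a) The entries are multilinear polynomials in the $e^{c_t}$. By unique factorization, a polynomial matrix of rank one is a polynomial column times a polynomial row. No variable occurs in both, since some entry would then have degree two in it. Compare coefficients.

(b) Since $F_{ij}(\emptyset)=1$, we may normalize so that $\alpha_i(\emptyset)=\beta_j(\emptyset)=1$. Linear independence gives $\phi_f^{ij}(Y)=a(i,Y_1)+b(j,Y_2)$, where $a=\phi_f^{ij}(Y_1)$ and $b=\phi_f^{ij}(Y_2)$. If both $a$ and $b$ took nonzero values, their sum would be even. Monotonicity forces it to be $\pm1$, a contradiction. ∎

### B.4 The Insulated Case

**Theorem B.5 (LB for Insulated Wires).** In the insulated case, approximating $Z$ is NP-hard for some fixed $W$. If the program is anchored, then Theorem 3.1(b) holds with $L=O(1)$.

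*Proof.* We give the wire two *ports* $\xi,\xi'\in\{0,1\}$, which are functions of its content. The weight of a good world will be a product of one term per wire and one per vertex. A vertex term will depend only on the ports meeting there. We need three properties.

- **(W1)** The $2\times2$ matrix $T_0$ of total wire weights, indexed by $(\xi,\xi')$, is nonsingular.
- **(W2)** A right vertex with two wires can realize a positive symmetric matrix $D$ with $\det D<0$.
- **(W3)** Let $d\ge1$ and $z,\eta>0$. Up to scaling, a left vertex with $d$ wires can have weight $z$ when all ports are 0 and weight 1 when all are 1. In other cases its weight is 1 (Logical) or at most $\eta$ (Ratio).

*Logical gadgets.* Choose a good set $X$ in the model and $u\in U$ such that $f$ fires on $X$ but not on $X-u$. By (∗), we may assume that every tuple of $X$ contains an integer of $K(f)$. Enlarge the two ends symmetrically to contain the integers in the keys of $f$ and $f'$. Lemma B.3 is unaffected.

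Let $\lambda$ be maximal among the good types above that of $X-u$ in which $f$ does not fire. Put $J_\lambda$ as evidence at each left vertex. Put the middle tuples of $X\setminus U$ as evidence in each wire. Add the mirror images of both. This evidence is good by Lemma B.3(a). The query tuples of a wire are $U$, and we use the middle factors with scope in $U$.

A minimal bad set that meets a copy of $U$ can be renamed into the model, so it lies inside that copy. Thus a world is good exactly when the content $Y\subseteq U$ of every wire is good. By (∗) and the same renaming, the chosen middle factors depend only on $Y$.

Set $\xi=0$ if the wire, including its evidence, is $\preceq\lambda$. Set $\xi=1$ otherwise, and define $\xi'$ symmetrically. By maximality of $\lambda$, the factor $f$ at a vertex fires exactly when some incident port is 1. Its head is evidence. This gives (W3), and it gives (W2) with $D=\left(\begin{smallmatrix}1&e\\e&e\end{smallmatrix}\right)$.

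Both ports are nonconstant on good sets: $\xi(\emptyset)=0$ and $\xi(X\cap U)=1$. Apply Lemma B.4 with independent weights and
$$\Omega_{ij}=\{Y\subseteq U\text{ good}:\xi\le i,\ \xi'\le j\}.$$
If the rank were always one, no minimal bad set or scope would cross the resulting partition. Since $U$ is connected, one side would be empty, and then one port would be constant. So the matrix is nonsingular for some priors. It is obtained from $T_0$ by invertible row and column operations, which proves (W1).

*Ratio gadgets.* Form a graph on $U$ by joining the head of each middle factor to the other tuples in its scope. This graph is connected. Take a shortest path from the scope of $f$ to the scope of $f'$. Its tuples are the query tuples, and its endpoints are the ports. All other middle tuples are true. By minimality, the scopes of $f$ and $f'$ contain no other query tuple.

Let $H$ be the head of a middle factor and $s$ another tuple in its scope. Write $\mathsf n_{ab}$ for its number of groundings when $H=a$ and $s=b$, with all other middle tuples true. The mixed difference of the factor in $H$ and $s$ is
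$$\big[g(\mathsf n_{11})-g(\mathsf n_{10})\big]+\big[g(\mathsf n_{01})-g(\mathsf n_{00})\big]>0.$$
For generic weights, the energy therefore has a nonzero mixed difference on every edge of the path. So the wire weight does not factor over any nontrivial partition. Apply Lemma B.4(a) to its restrictions to the four port values. A trivial partition would make two nonzero functions with disjoint supports proportional. This proves (W1).

At a vertex, use as evidence the left tuples of one grounding of $f$ that uses the port. Attach $2rd$ wires. If $m$ ports are true, the number of groundings of $f$ is a nonconstant polynomial $P(m)$ of degree at most $r$ with nonnegative coefficients. To see this, fix which variables map to which elements of $B_v$. The remaining variables split into connected parts. Each part maps into one wire or into the vertex part, in $a+bm$ ways for some $a,b\ge0$.

The second derivative of $\log(1+P)$ has a nonzero numerator of degree at most $2r-2$. So this function is strictly convex or strictly concave on some interval $[jd,(j+1)d]$ with $0\le j<2r$. Keep $d$ wires, and turn the others into evidence with $jd$ true ports.

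The sign of $w_f$ now makes the vertex energy strictly concave or strictly convex in the number of true ports. Concavity with $d=2$ gives (W2). For (W3), choose convexity and subtract the chord using the priors of the ports. Then scale up, and add a linear term to set $z$.

*The reduction.* A *link* consists of two wires joined at a right vertex as in (W2). Its matrix $T=T_0DT_0^{\mathsf T}$ is positive and symmetric, with $\det T<0$.

Given a cubic graph $(V,E)$, use a left vertex for each vertex and $k$ parallel links for each edge, where $k$ is now a large constant. Define a spin $\sigma_v\in\{0,1\}$ and a matrix $R$ as follows.

- Logical: $\sigma_v$ is the OR of the ports at $v$, and $R_{ij}=\sum_{i'\le i,\,j'\le j}T_{i'j'}$.
- Ratio: $\sigma_v$ is the first port at $v$, and $R=T$.

In both cases $\det R<0$, so $\beta=\log(R_{01}/\sqrt{R_{00}R_{11}})>0$.

Let $Z(\sigma)$ be the total weight of the good worlds with spins $\sigma$. Up to a known constant and a factor $e^{O(|V|)}$ independent of $k$, it equals
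$$z^{|\sigma^{-1}(0)|}\prod_{uv\in E}R_{\sigma_u\sigma_v}^k.$$
In the Logical case this expression is an upper bound. For a lower bound, force one link of each edge to have ports $(\sigma_u,\sigma_v)$. In the Ratio case, take $\eta$ small in terms of $k$.

With $z=(R_{11}/R_{00})^{3k/2}$, we obtain
$$\log Z(\sigma)=\text{const}+k\beta\,\mathrm{cut}(\sigma)+O(|V|).\tag{2}$$
Rounding the weights to rationals preserves (2). For large $k$, an approximation of $Z$ estimates the maximum cut within $\delta|V|$. This proves NP-hardness.

For an anchored program, use bipartite cubic expanders. A flip changes at most one spin. Spin vectors at Hamming distance $|V|/2$ from the bipartition leave $\Omega(|V|)$ edges uncut, and they separate the two perfect cuts. By (1) and (2), $t_{\rm mix}\ge2^{\Omega(|V|)}$ for large $k$. All weights are constant, and $n,N=\Theta(|V|)$. ∎

### B.5 The Coupled Case

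**Theorem B.6 (LB for Coupled Wires).** In the coupled case, approximating $Z$ is #BIS-hard for some fixed $W$.

*Proof.* The program is Logical. Make every middle tuple a query tuple. For good types $\lambda,\lambda'$ at the two ends, let $\Omega_{\lambda\lambda'}$ consist of the wire contents below both. For $Y\in\Omega_{\lambda\lambda'}$, let $\phi_f^{\lambda\lambda'}(Y)$ be the value of the middle factor $f$ when $J_\lambda$ and $J_{\lambda'}$ are attached. Put
$$Z_{\lambda\lambda'}=\sum_{Y\in\Omega_{\lambda\lambda'}}\exp\Big(c(Y)+\sum_fw_f\phi_f^{\lambda\lambda'}(Y)\Big)>0.$$

*Step 1: for some weights, this matrix has rank at least two on the rigid good types.* Suppose not, and apply Lemma B.4 with independent weights. Write a finite subset of the model as $X=X_l\cup Y\cup X_r$, with left, middle and right parts. Put $X_1=X_l\cup Y_1$ and $X_2=Y_2\cup X_r$.

By Lemma B.3(a,b), $X$ is good exactly when there are rigid good types $\kappa,\kappa'$ with
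$$X_l\preceq\kappa,\qquad \alpha_\kappa(Y_1)\ne0,\qquad \beta_{\kappa'}(Y_2)\ne0,\qquad X_r\preceq\kappa'.$$
This is a condition on $X_1$ together with a condition on $X_2$. So no minimal bad set meets both sides.

Next take a middle factor $f$. By symmetry, assume $\phi_f^{\kappa\kappa'}(Y)=a(\kappa,Y_1)$. Given a good $X$, let $\kappa$ be the closure of the left type of $X_1$. Let $\kappa'$ be the closure of the right type of $X$. Then $\alpha_\kappa(Y_1)$ and $\beta_{\kappa'}(Y_2)$ are nonzero, so $Y\in\Omega_{\kappa\kappa'}$. Lemma B.3(c) gives
$$\phi_f(X_1)=a(\kappa,Y_1)=\phi_f^{\kappa\kappa'}(Y).$$

If $f$ fires on $X_1$, it fires on $X$. If it fires on $X$, it fires on $Y$ with $J_\kappa,J_{\kappa'}$ attached, and its head has the same value there. Hence $\phi_f(X)=\phi_f(X_1)$, and the scope of $f$ lies on one side.

Thus $U$ cannot contain both a left and a right tuple, a contradiction. By continuity we may fix rational wire weights giving rank at least two.

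*Step 2: vertices that choose between two types.* We describe a left vertex, with $B=B_v$. In this step, inner and outer refer to $B$. All tuples in the following gadgets are query tuples.

For each rigid good type $\kappa$, let $Q_\kappa$ be a private copy of the outer tuples of $J_\kappa$, with a large constant prior on each. Weight its guards by $\pm1$ so that firing costs one unit when the copy is complete and the inner tuples are those of $\kappa$.

For a good type $\lambda$, let $u_\kappa(\lambda)$ be the logarithm of the total weight of the subsets of $Q_\kappa$ below $\lambda$, evaluated with $J_\lambda$ attached. If $\lambda\succeq\kappa$ has the same inner tuples, the complete copy dominates this sum. By rigidity,
$$u_\kappa(\lambda)<u_\kappa(\kappa)\quad\text{for every such }\lambda\ne\kappa.\tag{3}$$

For each good type $\lambda$, let $P_\lambda$ be another private copy of the outer tuples of $J_\lambda$, with no weighted factors. Let $V_0$ consist of all the $P_\lambda$ and all tuples inside $B$ but not inside $A$.

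A *state* is a pair $(X,\lambda)$, where $X\subseteq V_0$ and $\lambda\succeq X\cup J$ is a good type with the same inner tuples. Its *score* is
$$c(X)+\sum_\kappa m_\kappa u_\kappa(\lambda).$$
The parameters $(c,m)$ range over the open convex cone in which all $m_\kappa$, and the priors on all $P_\lambda$, are positive.

A state of maximum score has $P_\lambda\subseteq X$, since adding $P_\lambda$ is allowed and raises the score. So $X\cup J$ itself has type $\lambda$, and such a state is determined by $X$.

Every rigid good $\kappa$ is the type of a unique maximizer for some parameters. Give very large positive priors to $P_\kappa$ and to the inner tuples of $\kappa$, and very large negative priors to the other inner tuples. Set $m_\kappa=1$, and make the remaining parameters tiny. By (3), all maximizers have type $\kappa$. A generic perturbation leaves only one.

Three distinct 0/1 vectors are affinely independent, so three-way ties have codimension at least two. A generic segment between two of these parameter choices therefore meets only two-way ties. Call two types *adjacent* if, for some parameters, they are the types of exactly two maximizers. All rigid good types are then connected by adjacency. The same holds at right vertices.

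A positive matrix has rank one on connected sets of rows and columns if all its minors on adjacent pairs vanish. By Step 1, some adjacent left pair and adjacent right pair give a nonsingular submatrix $R$ of $(Z_{\lambda\lambda'})$. Label the two states on each side so that
$$\gamma=\frac{R_{00}R_{11}}{R_{01}R_{10}}<1.$$
The tying parameters can be taken computable, by choosing all but one coordinate rational.

*Step 3: the reduction.* Take a bipartite graph $(V,E)$ and an accuracy $\varepsilon$. Use $k=O(|V|+\log(1/\varepsilon))$ parallel wires per edge, with $2^{|V|}\gamma^k\le\varepsilon$.

At each vertex, multiply the tying parameters by a large integer $M$ and round them to integers. Use the resulting priors on $V_0$, and attach $m_\kappa$ copies of each $Q_\kappa$. Factor weights remain constant. The two leading scores differ by $O(1)$, and all other scores are lower by $\Omega(M)$.

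Consider the good worlds that have content $X_v$ on $V_0$ and type $\lambda_v$ at each vertex $v$. By Lemma B.3 and (∗), their total weight is at most
$$\prod_v e^{\mathrm{score}(X_v,\lambda_v)}\prod_{uv\in E}Z_{\lambda_u\lambda_v}^k.$$
Equality holds when every vertex is in a leading state. In that case $X_v\cup J$ already has type $\lambda_v$, so the wires and the copies of $Q_\kappa$ vary independently below these types.

Now $R_{ij}=R_{00}\,a^ib^j\gamma^{ij}$ for some $a,b>0$. At each vertex, adjust the prior of one tuple on which the two leading states differ. Choose the adjustment to cancel both their score difference and the powers of $a$ or $b$. It has size $O(1+k|E|)$.

For $M$ polynomially large, worlds with a non-leading state contribute at most an $\varepsilon$ fraction. The total weight of the good worlds is therefore a computable constant times
$$(1\pm O(\varepsilon))\sum_{\sigma\in\{0,1\}^V}\gamma^{\,k\,|\{uv\in E:\ \sigma_u=\sigma_v=1\}|}.$$
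The sum is within $\varepsilon$ of the number of independent sets of the graph. ∎

Theorems B.1 and B.5 prove Theorem 3.1(b). Theorems B.2, B.5 and B.6 prove Theorem 3.2(b).
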